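\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Familywise Error Control for Graphical SLOPE without Dependence Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphical SLOPE (Gslope) estimates a sparse precision matrix with a sorted
$\ell_1$ penalty. The main theorem of Riccobello et al.\ (2022) states that,
under Holm tuning, it joins distinct graph components with probability at most
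$\alpha$, provided that the correlation tests meet the assumptions of
Hochberg's procedure. We show that the standard forms of these assumptions fail
for every disconnected graph with at least three nodes, and we prove the bound
without them. It holds for every covariance matrix, every level, every sample
size $n\ge4$ and every dimension $p\ge100$. For smaller $p$ it holds once the
last five tuning parameters are raised, which changes the estimate only when at
most four edges are missing from it. We also show that Holm tuning is nearly
optimal, and we give finite-sample guarantees for non-Gaussian and
$t$-distributed data.
\end{abstract}

\section{Introduction}

Networks estimated from high-dimensional data are often read as a division of
genes, brain regions or assets into groups that do not interact. One spurious
edge is enough to merge two such groups, so it is important to know how often
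an estimator produces an edge of this kind.

In a Gaussian graphical model we observe $n$ independent copies of
$X\sim\mathcal N_p(\mu,\Sigma)$. The edges of the graph are the nonzero
off-diagonal entries of $\Sigma^{-1}$, and its connectivity components are
mutually independent groups of variables. The graph is commonly estimated by
the graphical lasso (Glasso), which adds an $\ell_1$ penalty to the likelihood
\citep{FHT}. \citet{Banerjee} found a tuning parameter for which Glasso joins
distinct components with probability at most $\alpha$, whatever $\Sigma$ is. We
call this probability the familywise error rate (FWER).

SLOPE \citep{Bogdan} replaces the $\ell_1$ norm by a sorted $\ell_1$ norm,
whose decreasing weights imitate a stepwise multiple testing procedure.
\citet{Ricc} applied this penalty to the precision matrix and obtained Gslope,
together with Tslope for $t$-distributed data. Their main theorem (Theorem~4 in
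the arXiv version) asserts that Gslope with weights derived from \citet{Holm}
controls the FWER if the correlation test statistics satisfy the dependence
assumptions of the procedure of \citet{Hochberg}. The gain in power over Glasso
thus comes with a condition on the joint law of $p(p-1)/2$ statistics.

To our knowledge, later work has not removed this condition. \citet{Graczyk}
study pattern recovery for a class of penalties that includes SLOPE, and
\citet{Hejny} derive the limit laws of Gslope and Tslope for fixed $p$.
\citet{Liang} prove FWER control for SLOPE with Holm-type weights in regression
with an orthogonal design. Nor does the general theory of multiple testing
settle the question. Hochberg's procedure is not valid under arbitrary
dependence \citep{RS}, and positive dependence is problematic for correlation
tests even asymptotically \citep{Achard}. For two-sided Gaussian statistics,
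\citet{Zhang} proves the Simes inequality, on which Hochberg's procedure rests,
at sufficiently small levels, for three tests at levels near $0.05$, and for
certain sparse covariance matrices. These results do not cover sample
correlations at a given $n$ and $\alpha$.

In this article we prove finite-sample FWER control for Gslope with no
assumption on $\Sigma$. The proof uses two facts. A false connection requires a
whole \emph{partial sum} of ordered null $p$-values to be small, and any
\emph{two} null $p$-values are positively dependent, although the family as a
whole is not. A new inequality shows that these facts suffice. We then prove
that the Holm weights can hardly be lowered. Finally, we extend the guarantee,
at the price of a factor $1+O(\log p/p)$, to arbitrary distributions and to a
version of Tslope.

\section{Gslope for Gaussian data}

\subsection{Definition of the estimator}

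Let $p\ge2$, $m=p(p-1)/2$ and $\lambda_1\ge\dots\ge\lambda_m>0$. For a
symmetric matrix $\Theta$, let $|\theta|_{(1)}\ge\dots\ge|\theta|_{(m)}$ be the
absolute values of its entries above the diagonal, and put
$J_\lambda(\Theta)=\sum_k\lambda_k|\theta|_{(k)}$. Given a positive
semidefinite matrix $S$ with positive diagonal, Gslope is
\begin{equation}\label{eq:gslope}
\widehat\Theta=\argmax_{\Theta\succ0}\,
\{\log\det\Theta-\tr(\Theta S)-2J_\lambda(\Theta)\}.
\end{equation}
The maximizer exists and is unique (Appendix~\ref{app:block}). In this section,
as in \citet{Ricc}, $S$ is the sample correlation matrix $(r_{ij})$. We assume
that $n\ge4$ and $\Sigma\succ0$.

Let $G(x)=P(|r_{ij}|>x)$ for two independent Gaussian variables. The inverse of
$G$ is
\[
q(u)=\frac{t_{n-2}(1-u/2)}{\sqrt{n-2+t_{n-2}^2(1-u/2)}},
\]
where $t_{n-2}(\cdot)$ is the Student quantile function. For
$\alpha\in(0,1)$ we consider the sequences
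\begin{equation}\label{eq:holm}
\lambda^{(h)}_k=q\left(\frac{\alpha}{\max\{m+1-k,\,h\}}\right),
\qquad k=1,\dots,m.
\end{equation}
The Holm sequence is $\lambda^{(1)}$.\footnote{The displayed formulas of
\citet{Ricc} omit the factor $2$ in \eqref{eq:gslope} and use the quantile
$1-u$ in the Holm sequence. We follow the normalization used in their proofs.
With either displayed version the FWER exceeds $\alpha$ already for $p=2$.}
The sequence $\lambda^{(6)}$ differs from it in at most five entries, the last
ones.

\subsection{Control of the edges between distinct connectivity components}

Write $C_k$ and $\widehat C_k$ for the components of node $k$ in the true and
the estimated graph. Let $\cH$ be the set of unordered pairs of nodes from
different true components, and let $M=|\cH|$. Either $M=0$ or $M\ge p-1$. The
quantity of interest is
\[
\FWER=P(\widehat\theta_e\ne0\text{ for some }e\in\cH)
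=1-P(\forall k:\ \widehat C_k\subset C_k).
\]

\subsubsection{The dependence assumption}

\citet{Ricc} name three conditions that justify Hochberg's procedure:
independence, multivariate total positivity (MTP$_2$), and positive regression
dependence on the subset of true nulls (PRDS). Each of the first two implies
the third \citep{BY}. Apart from $p=2$, none of them holds when there is
anything to control.

\begin{proposition}\label{prop:prds}
If $p\ge3$ and the true graph is disconnected, then the statistics
$(|r_{ij}|)_{i<j}$, or equivalently the absolute $t$-statistics, are not PRDS.
If there are at least three components, then neither is the subfamily
$(|r_e|)_{e\in\cH}$.
\end{proposition}

The proof is in Appendix~\ref{app:dep}.

\subsubsection{Controlling the FWER for every covariance matrix}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\ge4$, $\alpha\in(0,1)$, $\mu\in\mathbb R^p$ and $\Sigma\succ0$ be
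arbitrary. Then
\[
P\big(\forall k\in\{1,\dots,p\}:\ \widehat C_k\subset C_k\big)\ge1-\alpha
\]
holds for Gslope
\begin{itemize}
\item[(i)] with the Holm sequence $\lambda^{(1)}$, if $p\ge100$ or, more
generally, if $M\ge99$;
\item[(ii)] with the sequence $\lambda^{(6)}$, for every $p$.
\end{itemize}
\end{theorem}

We have $J_{\lambda^{(6)}}\ge J_{\lambda^{(1)}}$, with equality at every matrix
that has at most $m-5$ edges. A Holm estimate with at most $m-5$ edges is
therefore also the estimate for $\lambda^{(6)}$, and part (ii) has the
following consequence.

\begin{corollary}\label{cor:holm}
For every $p$, with probability at least $1-\alpha$, Gslope with the Holm
sequence either joins no two distinct components or returns a graph from which
at most four of the $m$ possible edges are missing.
\end{corollary}

Theorem~\ref{thm:main} rests on an inequality for $p$-values. Call a pair
$(U,V)$ of uniform variables on $(0,1)$ \emph{regular} if $(V,U)$ has the same
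law and $P(V\le y\mid U=x)$ is nonincreasing in $x$ for every $y$. The second
property is the positive regression dependence of \citet{Lehmann}. For
$p$-values $U_1,\dots,U_M$ with order statistics
$U_{(1)}\le\dots\le U_{(M)}$, define
\begin{equation}\label{eq:event}
\alpha_j=\frac{\alpha}{\max\{M+1-j,\,h\}},\qquad
\cE=\Big\{\exists k\le M:\ \sum_{j\le k}U_{(j)}<\sum_{j\le k}\alpha_j\Big\}.
\end{equation}

\begin{theorem}\label{thm:ineq}
Suppose that every pair $(U_e,U_f)$ with $e\ne f$ is regular. If $h=6$, or if
$h=1$ and $M\ge99$, then $P(\cE)\le\alpha$.
\end{theorem}

We apply this to $U_e=G(|r_e|)$, $e\in\cH$, in three steps.
\begin{itemize}
\item Gslope can join distinct components only on $\cE$
(Appendix~\ref{app:block}).
\item All pairs $(U_e,U_f)$ are regular, for every $\Sigma$
(Appendix~\ref{app:dep}).
\item The event $\cE$ exceeds the Bonferroni event only when several $p$-values
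lie close above $\alpha/M$. For regular pairs, such coincidences force
coincidences below $\alpha/M$. The Bonferroni bound counts the latter more than
once, and this surplus pays for the former (Appendix~\ref{app:fwer}).
\end{itemize}

\subsubsection{Optimality of the Holm sequence}

Call a deterministic sequence $\lambda$ \emph{valid} if it gives
$\FWER\le\alpha$ for every $\Sigma\succ0$. We compare sequences through the
tail probabilities $G(\lambda_k)$, which equal $\alpha/(m+1-k)$ for the Holm
sequence.

\begin{theorem}\label{thm:opt}
(i) Fix $n\ge4$ and $p$, and let $\lambda$ be valid with $\lambda_1<1$. If
$1\le\ell<p$ and $k\le\binom\ell2+1$, then
\[
G(\lambda_k)\le\frac{\alpha}{(1-\alpha)\binom{p-\ell+1}{2}}.
\]
(ii) Fix $p$. Let $\lambda(n)$ be valid at sample size $n$, with
$\lambda_1(n)\to0$. If $k=1+\sum_i\binom{p_i}2$ for a partition $p=\sum_ip_i$
into at least two parts, then
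\[
\limsup_{n\to\infty}G(\lambda_k(n))\le1-(1-\alpha)^{1/(m+1-k)}
\le\frac{-\log(1-\alpha)}{m+1-k}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:opt}. By (i), as $p\to\infty$ no valid
sequence improves on Holm by more than a factor $(1+o(1))/(1-\alpha)$ at any
rank $k=o(p^2)$, whatever the sample size. Part (ii) also covers ranks that
correspond to dense graphs. There the possible gain at $\alpha=0.05$ is below
$2.6\%$.

\section{Dealing with non-Gaussian data}

Outside the Gaussian model the pairs of $p$-values need not be regular. The
partial sums in \eqref{eq:event} nevertheless keep the FWER close to $\alpha$
under any dependence. Let $H_j=\sum_{i\le j}1/i$ and
\[
\kappa_p=1+\frac{3H_{p-1}}{p-1}.
\]
For example, $\kappa_{100}<1.16$ and $\kappa_{1000}<1.03$. In each result
below, dividing the nominal level by $\kappa_p$ restores exact control.

\begin{theorem}\label{thm:arb}
Fix a partition of the nodes into blocks, and let $\cH$ be the set of pairs
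from different blocks. Let $S$ be a random positive semidefinite matrix with
positive diagonal. Suppose that $\tilde q:(0,1]\to[0,\infty)$ is continuous,
convex and strictly decreasing, and that
\[
P\big(|S_e|>\tilde q(u)\big)\le u\qquad(e\in\cH,\ 0<u\le1).
\]
Then \eqref{eq:gslope} with $\lambda_k=\tilde q(\alpha/(m+1-k))$ has
$\FWER\le\kappa_p\alpha$.
\end{theorem}

As a first application, let the observations be i.i.d.\ from \emph{any}
distribution with independent blocks. Following \citet{BD}, replace each data
column by a fresh standard normal sample arranged in the same rank order, with
ties broken at random. Each new column is an i.i.d.\ normal sample, and columns
from different blocks are independent. So Theorem~\ref{thm:arb} applies to the
new correlation matrix with $\tilde q=q$, which is convex by
Section~\ref{app:main}. The Holm sequence thus gives $\FWER\le\kappa_p\alpha$
with no moment or continuity condition.

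The blocks of a multivariate $t$ vector are not independent, so they need a
different treatment. Let $x^{(1)},\dots,x^{(n)}$ be independent copies of
$Z/\sqrt\tau$, where $Z\sim\mathcal N_p(0,\Psi)$, $\Psi\succ0$, and $\tau>0$ is
independent of $Z$ and has an arbitrary law. The true graph is that of
$\Psi^{-1}$. An unknown centre can be removed by taking differences of disjoint
pairs of observations, which again have this form.

We use the EM iteration of Tslope \citep{FD,Ricc} with self-normalized tuning.
Fix $\nu>0$ and levels $\gamma_1,\dots,\gamma_L\in(0,1)$, start from
$\Theta_{(0)}=I$, and repeat the following for $l=1,\dots,L$.
\begin{itemize}
\item \textbf{E-step.} Put
$\hat\tau_t=(\nu+p)/(\nu+x^{(t)\prime}\Theta_{(l-1)}x^{(t)})$ and
\[
S_{(l)}=\frac1n\sum_t\hat\tau_tx^{(t)}x^{(t)\prime},\qquad
\hat\sigma_l=\max_{i<j}\frac1n
\Big(\sum_t\big(\hat\tau_tx^{(t)}_ix^{(t)}_j\big)^2\Big)^{1/2}.
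\]
\item \textbf{M-step.} Let $\Theta_{(l)}$ solve \eqref{eq:gslope} with
$S=S_{(l)}$ and $\lambda_k=\hat\sigma_l\sqrt{2\log\{2(m+1-k)/\gamma_l\}}$.
\end{itemize}

\begin{corollary}\label{cor:t}
For all $n$, $p$ and $\Psi$, the probability that any of
$\Theta_{(1)},\dots,\Theta_{(L)}$ joins distinct components is at most
$\kappa_p(\gamma_1+\dots+\gamma_L)$.
\end{corollary}

Theorem~\ref{thm:arb} and Corollary~\ref{cor:t} are proved in
Appendix~\ref{app:fwer}.

\section{Discussion}

We have shown that Gslope, like Glasso, controls false connections between
components in finite samples and for every covariance matrix, and that its Holm
tuning is close to the most liberal one with this property. The argument
depends on the averaging built into the sorted $\ell_1$ norm. It does not show
that Hochberg's procedure itself is valid for sample correlations.

Two questions remain open. First, for the unmodified Holm sequence with $M<99$,
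we prove the exact level only up to the almost complete estimates excluded in
Corollary~\ref{cor:holm}. Second, Corollary~\ref{cor:t} concerns a fixed number
of EM steps with self-normalized weights. It would be useful to have a
guarantee for the limit of the iteration that does not divide the level among
the steps.

\begin{thebibliography}{99}\small
\bibitem[Achard et al.(2020)]{Achard} S. Achard, P. Borgnat and I. Gannaz.
Asymptotic control of FWER under Gaussian assumption: application to
correlation tests. arXiv:2007.00909, 2020.
\bibitem[Banerjee et al.(2008)]{Banerjee} O. Banerjee, L. El Ghaoui and
A. d'Aspremont. Model selection through sparse maximum likelihood estimation
for multivariate Gaussian or binary data. \emph{J. Mach. Learn. Res.},
9:485--516, 2008.
\bibitem[Bell and Doksum(1965)]{BD} C. B. Bell and K. A. Doksum. Some new
distribution-free statistics. \emph{Ann. Math. Statist.}, 36:203--214, 1965.
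\bibitem[Benjamini and Yekutieli(2001)]{BY} Y. Benjamini and D. Yekutieli. The
control of the false discovery rate in multiple testing under dependency.
\emph{Ann. Statist.}, 29:1165--1188, 2001.
\bibitem[Bogdan et al.(2015)]{Bogdan} M. Bogdan, E. van den Berg, C. Sabatti,
W. Su and E. J. Cand\`es. SLOPE---adaptive variable selection via convex
optimization. \emph{Ann. Appl. Stat.}, 9:1103--1140, 2015.
\bibitem[Finegold and Drton(2011)]{FD} M. Finegold and M. Drton. Robust
graphical modeling of gene networks using classical and alternative
$t$-distributions. \emph{Ann. Appl. Stat.}, 5:1057--1080, 2011.
\bibitem[Friedman et al.(2008)]{FHT} J. Friedman, T. Hastie and R. Tibshirani.
Sparse inverse covariance estimation with the graphical lasso.
\emph{Biostatistics}, 9:432--441, 2008.
\bibitem[Graczyk et al.(2025)]{Graczyk} P. Graczyk, B. Ko{\l}odziejek,
H. Nakashima and M. Wilczy\'nski. From graphical lasso to atomic norms:
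high-dimensional pattern recovery. arXiv:2506.13353, 2025.
\bibitem[Hejn\'y et al.(2026)]{Hejny} I. Hejn\'y, G. Bonaccolto, P. Kremer,
S. Paterlini, M. Bogdan and J. Wallin. Asymptotic theory for graphical SLOPE:
precision estimation and pattern convergence. arXiv:2604.12771, 2026.
\bibitem[Hochberg(1988)]{Hochberg} Y. Hochberg. A sharper Bonferroni procedure
for multiple tests of significance. \emph{Biometrika}, 75:800--802, 1988.
\bibitem[Holm(1979)]{Holm} S. Holm. A simple sequentially rejective multiple
test procedure. \emph{Scand. J. Statist.}, 6:65--70, 1979.
\bibitem[Kounias(1968)]{Kounias} E. G. Kounias. Bounds for the probability of a
union, with applications. \emph{Ann. Math. Statist.}, 39:2154--2158, 1968.
\bibitem[Lehmann(1966)]{Lehmann} E. L. Lehmann. Some concepts of dependence.
\emph{Ann. Math. Statist.}, 37:1137--1153, 1966.
\bibitem[Liang et al.(2023)]{Liang} J. Liang, X. Zhang, H. Chen, W. Li and
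X. Tang. Stepdown SLOPE for controlled feature selection. \emph{Proc. AAAI},
2023. arXiv:2302.10610.
\bibitem[Marshall et al.(2011)]{MOA} A. W. Marshall, I. Olkin and B. C. Arnold.
\emph{Inequalities: Theory of Majorization and Its Applications}. Springer,
2nd edition, 2011.
\bibitem[Mazumder and Hastie(2012)]{MH} R. Mazumder and T. Hastie. Exact
covariance thresholding into connected components for large-scale graphical
lasso. \emph{J. Mach. Learn. Res.}, 13:781--794, 2012.
\bibitem[Riccobello et al.(2022)]{Ricc} R. Riccobello, M. Bogdan,
G. Bonaccolto, P. J. Kremer, S. Paterlini and P. Sobczyk. Sparse graphical
modelling via the sorted $\ell_1$-norm. arXiv:2204.10403, 2022.
\bibitem[Romano and Shaikh(2006)]{RS} J. P. Romano and A. M. Shaikh. Stepup
procedures for control of generalizations of the familywise error rate.
\emph{Ann. Statist.}, 34:1850--1873, 2006.
\bibitem[Vovk et al.(2022)]{VWW} V. Vovk, B. Wang and R. Wang. Admissible ways
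of merging $p$-values under arbitrary dependence. \emph{Ann. Statist.},
50:351--375, 2022.
\bibitem[Witten et al.(2011)]{WFS} D. M. Witten, J. H. Friedman and N. Simon.
New insights and faster computations for the graphical lasso.
\emph{J. Comput. Graph. Statist.}, 20:892--900, 2011.
\bibitem[Zhang(2026)]{Zhang} X. Zhang. Exact Simes inequalities for two-sided
Gaussian tests. arXiv:2611.02513, 2026.
\end{thebibliography}

\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Block diagonal solutions}\label{app:block}

For small $\varepsilon>0$ and all $\Theta\succ0$,
\[
\tr(\Theta S)+2J_\lambda(\Theta)
\ge\tr\big(\Theta[(1-\varepsilon)S+\varepsilon\diag S]\big)
\ge\varepsilon\min_iS_{ii}\,\tr\Theta .
\]
The strictly concave objective in \eqref{eq:gslope} therefore has compact upper
level sets and a unique maximizer.

Fix a partition of the nodes into blocks, and let $\cH$ be the set of the
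$M\ge1$ pairs from different blocks. Write $|S_\cH|_{(j)}$ and
$|\theta_\cH|_{(j)}$ for the absolute entries on $\cH$ in decreasing order. For
constant $\lambda$, the next lemma is the thresholding rule of \citet{WFS} and
\citet{MH}.

\begin{lemma}\label{lem:block}
(a) If $\sum_{j\le k}|S_\cH|_{(j)}\le\sum_{j\le k}\lambda_{m-M+j}$ for all
$k\le M$, then $\widehat\Theta$ is block diagonal.

(b) If $\widehat\Theta$ is block diagonal and has $s$ edges, then
$|S_e|\le\lambda_{s+1}$ for all $e\in\cH$.
\end{lemma}

\begin{proof}
(a) Let $\Theta_0$ be the block diagonal part of $\Theta\succ0$. Then
$\Theta_0\succ0$, and Fischer's inequality gives $\det\Theta_0\ge\det\Theta$.
By the rearrangement inequality, $J_\lambda$ is the maximum over all
assignments of weights to entries. Assigning the last $M$ weights to $\cH$
gives
\[
J_\lambda(\Theta)-J_\lambda(\Theta_0)
\ge\sum_{j=1}^M\lambda_{m-M+j}|\theta_\cH|_{(j)}
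\ge\sum_{j=1}^M|S_\cH|_{(j)}|\theta_\cH|_{(j)}
\ge\tfrac12\big|\tr\big((\Theta-\Theta_0)S\big)\big|,
\]
where the middle step is summation by parts. So replacing $\Theta$ by
$\Theta_0$ does not decrease the objective, and uniqueness proves the claim.

(b) Add a small number $t$ to the two entries of $\widehat\Theta$ indexed by
$e$. Since $\widehat\Theta^{-1}$ is block diagonal, the objective changes by
$-2tS_e-2\lambda_{s+1}|t|+O(t^2)$. This cannot be positive for either sign
of $t$.
\end{proof}

Part (a) involves the \emph{smallest} $M$ weights. The proof in \citet{Ricc}
instead checks that the dual problem has a block diagonal feasible point, which
involves the largest weights. For nonconstant $\lambda$ that is not sufficient.
Take the blocks $\{1,2\}$ and $\{3\}$, with
$(r_{12},r_{13},r_{23})=(0.9,0.3,0)$ and $\lambda=(0.4,0.2,0.1)$. The block
diagonal part of $S$ is dual feasible, but $\widehat\Theta$ is not block
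diagonal. Indeed, (b) excludes $s=1$, and (b) applied to singleton blocks
excludes $s=0$.

The next lemma is the Tomi\'c--Weyl majorization argument \citep{MOA}.

\begin{lemma}\label{lem:major}
Let $\tilde q$ be continuous, convex and decreasing on $(0,1]$. Suppose that
$\lambda_{m-M+j}=\tilde q(\alpha_j)$ for $j\le M$, and that
$|S_e|\le\tilde q(U_e)$ with $U_e\in(0,1]$ for $e\in\cH$. Then
$\widehat\Theta$ is block diagonal outside the event $\cE$ of
\eqref{eq:event}.
\end{lemma}

\begin{proof}
Let $-g_j$ be the left derivative of $\tilde q$ at $U_{(j)}$, so that
$g_1\ge\dots\ge g_M\ge0$. Outside $\cE$, convexity and summation by parts give,
for every $k$,
\[
\sum_{j\le k}\big(\tilde q(\alpha_j)-\tilde q(U_{(j)})\big)
\ge\sum_{j\le k}g_j\,(U_{(j)}-\alpha_j)\ge0 .
\]
Since $|S_\cH|_{(j)}\le\tilde q(U_{(j)})$, Lemma~\ref{lem:block}(a) applies.
\end{proof}

\section{Dependence between the sample correlations}\label{app:dep}

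We may assume unit variances. Put $d=n-1$ and express the centred data columns
in an orthonormal basis of the complement of the constant vector. This gives
$Y_1,\dots,Y_p\in\mathbb R^d$, the columns of a matrix with independent
$\mathcal N_p(0,\Sigma)$ rows. With $u_i=Y_i/\|Y_i\|$ we have
$r_{ij}=\langle u_i,u_j\rangle$. Each $u_i$ has the uniform law $\omega$ on the
sphere, and the families $(u_i)_{i\in C}$ of different components $C$ are
independent. In particular, $U_e=G(|r_e|)$ is uniform for $e\in\cH$.

\subsection{Pairs of null correlations}

\begin{lemma}\label{lem:regular}
For distinct $e,f\in\cH$ the pair $(U_e,U_f)$ is regular. If $e$ and $f$ do not
join the same two components, then $U_e$ and $U_f$ are independent.
\end{lemma}

\begin{proof}
If $e$ and $f$ do not join the same two components, then some endpoint $l$ of
$f$ lies in a component that $e$ does not meet. Given the vectors of all other
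components, $r_e$ is fixed and $u_l$ is uniform, so $r_f$ keeps its null law.
This proves independence, and hence regularity.

Now let $e=\{i,j\}$ and $f=\{k,l\}$, with $i,k$ in one component and $j,l$ in
another. The pairs $(u_i,u_k)$ and $(u_j,u_l)$ are independent and each is
exchangeable, so $(r_e,r_f)$ is exchangeable.

We claim that for every bounded nondecreasing $g\ge0$ there is a bounded
nondecreasing $\tilde g\ge0$ such that, for every fixed unit vector $v$,
\begin{equation}\label{eq:mono}
\mathbb E\big[g(|\langle u_k,v\rangle|)\mid u_i\big]
=\tilde g(|\langle u_i,v\rangle|).
\end{equation}
This is trivial if $i=k$. Otherwise put $\rho=\Sigma_{ik}\in(-1,1)$. Polar
coordinates show that, given $u_i=u$, the vector $u_k$ has $\omega$-density
$y\mapsto K(\langle u,y\rangle)$, where
\[
K(t)\propto\int_0^\infty\!\!\int_0^\infty(x_1x_2)^{d-1}
\exp\Big\{-\frac{x_1^2+x_2^2-2\rho x_1x_2t}{2(1-\rho^2)}\Big\}\,dx_1\,dx_2 .
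\]
The even part $\bar K$ of $K$ is a positive mixture of hyperbolic cosines, so
it is nondecreasing on $[0,1]$. The left side of \eqref{eq:mono} equals
$\int\bar K(|\langle u,y\rangle|)\,g(|\langle v,y\rangle|)\,d\omega(y)$. After
decomposing $\bar K$ and $g$ into level sets, it remains to show that
\begin{equation}\label{eq:caps}
\omega\{y:\ |\langle u,y\rangle|>s,\ |\langle v,y\rangle|>t\}
\end{equation}
is a nonincreasing function of
$\vartheta=\arccos|\langle u,v\rangle|\in[0,\pi/2]$.

By rotation invariance, place $u$ and $v$ in a fixed plane. Condition on the
length of the projection of $y$ onto this plane. The direction of the
projection is uniform on the circle $\mathbb R/\pi\mathbb Z$. The two
conditions in \eqref{eq:caps} define two arcs of this circle. Their lengths do
not depend on $\vartheta$, and their centres are at distance $\vartheta$. The
overlap of two arcs is nonincreasing in the distance between their centres.
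This proves \eqref{eq:mono}.

Apply \eqref{eq:mono} first to $(u_i,u_k)$ with $v=u_l$, and then to
$(u_j,u_l)$ with $v=u_i$. It follows that $P(|r_f|\ge t\mid u_i,u_j)$ is a
nondecreasing function of $|r_e|$. Since $G$ is decreasing, the pair is
regular.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:prds}}

PRDS requires that $P(D\mid |r_e|=x)$ be nondecreasing in $x$ for every true
null $e$ and every event $D$ that is increasing in the statistics. It implies
$P(D\mid |r_e|>x)\ge P(D)$.

Choose $j$ in a smallest component and distinct nodes $i,k$ outside that
component. If there are at least three components, take $i$ and $k$ from
different ones. Let $D=\{\max(|r_{ik}|,|r_{jk}|)>1/2\}$ and
$\pi_0=P(|r_{ik}|>1/2)<1$. Given $(u_i,u_k)$, the vector $u_j$ is uniform.
Hence $r_{ik}$ is independent of $r_{jk}$, and it is also independent of
$r_{ij}$. Thus $P(D)=\pi_0+(1-\pi_0)G(1/2)>\pi_0$. On the other hand,
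$|r_{ij}|>x$ implies $|r_{jk}|\le|r_{ik}|+\sqrt{2-2x}$, so
\[
P(D\mid|r_{ij}|>x)\le P\big(|r_{ik}|>\tfrac12-\sqrt{2-2x}\big)
\longrightarrow\pi_0\qquad(x\to1).
\]
This contradicts PRDS. \qed

\section{Proofs of the FWER bounds}\label{app:fwer}

\subsection{An inequality for one regular pair}

For $\psi\ge0$ on $[0,\infty)$ define
\[
I_1(\psi)=\frac12\int_0^\infty\psi(s)\,ds+\frac12\int_2^\infty\psi(s)\,ds,
\qquad I_2(\psi)=\int_0^\infty s\,\psi(s)\,ds .
\]

\begin{lemma}\label{lem:pair}
Let $(U,V)$ be regular and $0<a<1$. Put $\xi=U/a-1$, $\xi'=V/a-1$ and
$F_0=P(U\le a,V\le a)$.

(a) For $0\le x\le1$, $\;P(0<\xi\le x,\ 0<\xi'\le x)\le xF_0$.

(b) If $\psi\ge0$ is continuous, convex, nonincreasing and compactly supported,
then
\[
\mathbb E\big[\psi(\xi+\xi')\one\{\xi>0,\xi'>0\}\big]
\le F_0\max\{I_1(\psi),I_2(\psi)\}.
\]
\end{lemma}

\begin{proof}
The joint distribution function $F$ of $(U,V)$ is symmetric, vanishes on the
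axes, and is concave in each argument on $[0,\infty)$. In particular,
$F_0\ge aF(1,a)>0$. The function $\delta(y)=F(a,a+ay)/F_0-1$ is concave and
nondecreasing, with $0\le\delta(y)\le y$. Hence
$\delta(y)=\mathbb E\min(y,T)$, where $T\in[0,\infty]$ is a random variable
with $P(T>y)=\delta'(y+)$.

Let $Q(x,y)=P(0<\xi\le x,\ 0<\xi'\le y)$, and take $0\le x\le y$. Concavity
gives $F(a+ax,a+ay)\le(1+x)F(a,a+ay)$. Therefore
\begin{align*}
Q(x,y)&=[F(a+ax,a+ay)-F(a,a+ay)]-[F(a+ax,a)-F_0]\\
&\le F_0\,[x+x\delta(y)-\delta(x)]
=F_0\,\mathbb E[x+x\min(y,T)-\min(x,T)].
\end{align*}
The expression inside the expectation equals $x\min(y,T)$ if $T\ge x$, and
$x+T(x-1)$ if $T<x$. In both cases it is at most $x+(x-1)_+$ when $T\le1$, and
at most $xy$ when $T>1$. With $\eta=P(T>1)$ we obtain
\begin{equation}\label{eq:rect}
Q(x,y)\le F_0\big[(1-\eta)\{x+(x-1)_+\}+\eta\,xy\big],\qquad0\le x\le y .
\end{equation}
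This proves (a).

For (b), first take $\psi(s)=(v-s)_+$. For $\xi,\xi'>0$ we have
$\psi(\xi+\xi')=\int_0^v\one\{\xi\le x,\ \xi'\le v-x\}\,dx$. By symmetry and
\eqref{eq:rect}, the expectation in (b) equals
\begin{align*}
2\int_0^{v/2}Q(x,v-x)\,dx
&\le F_0\Big[(1-\eta)\frac{v^2+(v-2)_+^2}4+\eta\frac{v^3}6\Big]\\
&=F_0[(1-\eta)I_1(\psi)+\eta I_2(\psi)].
\end{align*}
Every $\psi$ allowed in (b) is a positive mixture of such functions, and $\eta$
does not depend on $v$. The last bound therefore extends to $\psi$ by
linearity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ineq}}

If $h=6$ and $M\le6$, then $\cE\subset\{U_{(1)}<\alpha/6\}$ and the Bonferroni
inequality suffices. Let $M\ge7$. Put $a=\alpha/M$, $\xi_e=U_e/a-1$ and
\[
c_j=\frac{j-1}{M+1-j},\qquad
b_j=\frac{\alpha_j}a-1=c_{\min(j,\,M+1-h)},\qquad B_k=\sum_{j\le k}b_j .
\]
The $b_j$ are nondecreasing, and $b_j\le(j-1)/(M+1-k)$ for $j\le k$. Summation
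gives
\begin{equation}\label{eq:B}
2B_k\le kc_k,\qquad B_M=M(H_M-H_h).
\end{equation}

\paragraph{Reduction.}
Let $N=\#\{e:U_e\le a\}$ and
$W=\mathbb E\binom N2=\sum_{e<f}P(U_e\le a,U_f\le a)$. Since $N\le M$, we have
$\one\{N\ge1\}\le N-\frac2M\binom N2$. This gives the classical bound
$P(N\ge1)\le\alpha-2W/M$ \citep[cf.][]{Kounias}. It is therefore enough to
prove that
\begin{equation}\label{eq:goal}
P(\cE_0)\le2W/M,\qquad\text{where }\cE_0=\cE\cap\{N=0\}.
\end{equation}
On $\cE_0$ all $\xi_e$ are positive, and $\sum_{j\le k}\xi_{(j)}<B_k$ for some
$k$. Here $k\ge2$, because $B_1=0$.

\paragraph{The cases $M=7,8,9$.}
Here $h=6$. On $\cE_0$ some $j\ge2$ has $\xi_{(j)}<b_j$, so $\xi_{(k)}<c_k$ for
$k=\min(j,M-5)$. Let $\phi=1/\binom k2$ on $(c_{k-1},c_k]$ for
$2\le k\le M-5$, and let $\phi=0$ elsewhere. Then
$\sum_{e<f}\phi(\max(\xi_e,\xi_f))\ge1$ on $\cE_0$. The function $\phi$ is a
positive combination of indicators of intervals $(0,x]$ with $x\le1/2$, so
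Lemma~\ref{lem:pair}(a) gives $P(\cE_0)\le W\int\phi$. For $M=7,8,9$ the
integral is $1/6$, $13/63$ and $3/14$, respectively. Each is less than $2/M$.

\paragraph{A test function for $M\ge10$.}
We construct $\psi$ as in Lemma~\ref{lem:pair}(b) such that
\begin{align}
\psi(2B_k/k)&\ge1/\tbinom k2\qquad(2\le k\le M),\label{eq:dom}\\
\max\{I_1(\psi),I_2(\psi)\}&\le2/M.\label{eq:cost}
\end{align}
These two properties imply \eqref{eq:goal}. Indeed, on $\cE_0$ there is a $k$
such that the mean of $\xi_e+\xi_f$ over the pairs among the $k$ smallest
values is below $2B_k/k$. Jensen's inequality and \eqref{eq:dom} then give
$\sum_{e<f}\psi(\xi_e+\xi_f)\ge1$. Taking expectations, we get \eqref{eq:goal}
from Lemma~\ref{lem:pair}(b) and \eqref{eq:cost}.

Put $w=M+2$, $z=\min\{w/10,\sqrt w\}\ge6/5$, and
\[
\psi_0(s)=\frac{2(1+s)^2}{Ms\{1+(M+1)s\}}=\frac2{y(y+1)},
\qquad\text{where }y=\frac{Ms}{1+s}.
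\]
Since $y$ is concave and increasing in $s$, the function $\psi_0$ is convex and
decreasing. Moreover, $\psi_0(c_k)=1/\binom k2$. Define $\psi$ in three pieces:
\begin{itemize}
\item on $[0,c_3]$, the line through $(c_2,1)$ and $(c_3,1/3)$;
\item on $[c_3,1]$, the function $\psi_0$;
\item on $[1,\infty)$, the function $\frac8{Mw}\big(1-\frac{s-1}z\big)_+$.
\end{itemize}
The pieces join continuously. The junction at $c_3$ is convex because the first
piece is a secant of $\psi_0$. The junction at $1$ is convex because
$\psi_0'(1)/\psi_0(1)=-(M+1)/w\le-1/z$.

\paragraph{Proof of \eqref{eq:dom}.}
If $k\le w/2$, then $c_k\le1$, and \eqref{eq:B} gives
$\psi(2B_k/k)\ge\psi(c_k)=1/\binom k2$.

Let $w/2\le k\le M$. By convexity,
$\psi(s)\ge\frac8{Mw}(1-\frac{s-1}z)$ for all $s\ge0$. So it suffices to show
\begin{equation}\label{eq:ends}
2B_k\le(1+z)k-\frac{zMw}{4(k-1)} .
\end{equation}
Interpolate $B_k$ linearly between integers. The left side of \eqref{eq:ends}
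is then convex in $k$ and the right side is concave, so only the two endpoints
need to be checked.

At $k=w/2$ the right side equals $w/2$. For even $M$ the inequality is
\eqref{eq:B}. For odd $M$,
\[
2B_{w/2}=2B_{(M+1)/2}+b_{(M+3)/2}\le\frac{M-1}2+\frac{M+1}{M-1}\le\frac w2 .
\]
At $k=M$, inequality \eqref{eq:ends} reads
\begin{equation}\label{eq:last}
2(H_M-H_h)\le1+\frac{3z(M-2)}{4(M-1)} .
\end{equation}
\begin{itemize}
\item Let $M\ge99$ and $h\in\{1,6\}$. The sequence $H_M-\log M$ decreases and
is below $0.585$ at $M=99$. So the left side of \eqref{eq:last} is at most
$2\log M-0.83$. The right side is at least $1+0.74\sqrt{M+2}$. At $M=99$ the
first bound is below $8.37$ and the second is above $8.43$, and from there on
the second has the larger derivative.
\item Let $10\le M\le98$ and $h=6$. Since
$1/i\le\int_{i-1/2}^{i+1/2}dx/x$, the left side is at most
$2\log\frac{2M+1}{13}$. The right side is at least $1+3M/40$. The first bound
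minus the second is concave in $M$ and is largest at $2M+1=160/3$. There it
equals $2\log\frac{160}{39}-2.9625<-0.13$.
\end{itemize}

\paragraph{Proof of \eqref{eq:cost}.}
Put $\chi=M\psi/2$. We show that $I_1(\chi)\le1$ and $I_2(\chi)\le1$.

Since $c_3=2/(M-2)$ and $\psi(c_3/2)=1-2/(3M)$,
\[
\int_0^{c_3}\chi=1+\frac4{3(M-2)}\le1+\frac2w .
\]
On $[c_3,1]$ we have
\[
\chi(s)=\frac1{s\{1+(M+1)s\}}+\frac{2+s}{1+(M+1)s}.
\]
Using $1+(M+1)c_3=3M/(M-2)$ and $\log(1+2/M)\ge2/(M+1)$, we get
\[
\int_{c_3}^1\chi\le\log\frac{3M}{2w}+\frac{2\log(M/3)+1}{M+1}
\le\log\frac32+\frac{2\log(M/3)-1}{M+1}
\le\log\frac32+\frac2{3e^{3/2}}<0.56 .
\]
For the last piece, $1\le z\le w/10$ gives
\[
\int_1^\infty\chi+\int_2^\infty\chi=\frac{2z}w+\frac{2(z-1)^2}{zw}
=\frac{4z-4+2/z}w\le\frac25-\frac2w .
\]
Adding the three bounds yields $I_1(\chi)\le0.98$.

For $I_2$, note that $\chi$ is decreasing and that $1+(M+1)s\ge ws$ on $[0,1]$.
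Hence
\begin{gather*}
\int_0^{c_3}s\chi\le\frac{c_3}2\int_0^{c_3}\chi\le\frac7{6(M-2)}\le\frac2w,
\qquad\int_1^\infty s\chi=\frac{2z+2z^2/3}w,\\
\int_{c_3}^1s\chi\le\frac1w\int_{c_3}^1\frac{(1+s)^2}s\,ds
\le\frac{\log(w/2)+5/2}w .
\end{gather*}
Therefore
\[
I_2(\chi)\le\frac{\log(w/2)+9/2+2z+2z^2/3}{w}.
\]
For $12\le w\le100$ this is at most $8.42/w+1/5+w/150$, a convex function that
is below $0.99$ at both endpoints. For $w\ge100$ it equals
$\{\log(w/2)+9/2\}/w+2/\sqrt w+2/3$, which is decreasing and is below $0.96$ at
$w=100$. This proves \eqref{eq:cost} and the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

There is nothing to prove if $M=0$. Otherwise $M\ge p-1$, so $p\ge100$ implies
$M\ge99$. The null density of $|r_e|$ is proportional to $(1-x^2)^{(n-4)/2}$,
which is nonincreasing on $[0,1]$ for $n\ge4$. Hence $G$ and its inverse $q$
are convex and decreasing. Put $U_e=G(|r_e|)$ for $e\in\cH$. By
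\eqref{eq:holm}, $\lambda^{(h)}_{m-M+j}=q(\alpha_j)$, so Lemma~\ref{lem:major}
gives $\FWER\le P(\cE)$. Lemma~\ref{lem:regular} and Theorem~\ref{thm:ineq}
give $P(\cE)\le\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:arb}}

We may assume $M\ge1$. Put $U_e=\sup\{u\in(0,1]:|S_e|\le\tilde q(u)\}$, with
$\sup\emptyset=0$. Then $P(U_e<u)\le u$. So, almost surely, $U_e>0$ and
$|S_e|\le\tilde q(U_e)$. By Lemma~\ref{lem:major} it suffices to bound $P(\cE)$
for $h=1$. The case $M=1$ is immediate, so let $M\ge2$. We dominate $\one_\cE$
by a sum of functions of single $p$-values, as in \citet{VWW}.

Keep the notation $a,\xi_e,c_k,B_k$, for which \eqref{eq:B} still holds. Put
$\beta=H_M-1$, $\phi_0(x)=1/(1+2Mx)$ and
\[
\phi(x)=\big(\phi_0(x)-\phi_0(\beta)\big)_+
+\big(\phi_0(\beta)+1/M\big)(2-x/\beta)_+,\qquad x\ge0 .
\]
The function $\phi$ is convex and nonincreasing, and $\phi\ge\phi_0+1/M$ on
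$[0,\beta]$. We have $B_k/k\le B_M/M=\beta$ and
\[
\phi_0(B_k/k)\ge\frac1{1+Mc_k}\ge\frac{M+1-k}{Mk}\ge\frac1k-\frac1M .
\]
Thus $\phi(B_k/k)\ge1/k$. Let $f(u)=1$ for $u\le a$ and
$f(u)=\min\{1,\phi(u/a-1)\}$ for $u>a$. Then $\sum_ef(U_e)\ge1$ on $\cE$. This
is clear if some term equals $1$, and otherwise it follows from Jensen's
inequality applied to the $k$ smallest $\xi_e$. Since $f$ is nonincreasing,
\[
P(\cE)\le M\int_0^1f\le\alpha\Big(1+\int_0^\infty\phi\Big).
\]
Finally, $\beta\le(M-1)/2$ gives $1+2M\beta\le M^2$, so
\[
\int_0^\infty\phi=\frac{\log(1+2M\beta)}{2M}+\beta\phi_0(\beta)+\frac{2\beta}M
\le\frac{\log M+1/2+2\beta}M\le\frac{3H_M}M .
\]
The ratio $H_M/M$ is decreasing and $M\ge p-1$, which proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:t}}

Consider an auxiliary run in which the entries of $S_{(l)}$ on $\cH$ are set to
zero before each M-step. Its iterates are block diagonal by
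Lemma~\ref{lem:block}(a). By induction, its quantities $\hat\tau_t$,
$\hat\sigma_l$ and $\Theta_{(l)}$ do not change when the sign of one block of
one observation is reversed.

The law of the data is invariant under these reversals. We may therefore
multiply every block of every observation by an independent uniform sign, and
condition on everything except the signs. The auxiliary weights and iterates
are then constants. For $e\in\cH$, the auxiliary entry $(S_{(l)})_e$, before it
is set to zero, is a weighted sum of independent signs with variance at most
$\hat\sigma_l^2$. By Hoeffding's inequality, it exceeds
$\tilde q(u)=\hat\sigma_l\sqrt{2\log(2/u)}$ in absolute value with probability
at most $u$. This function is convex on $(0,1]$, because $2\log(2/u)\ge1$
there.

By Theorem~\ref{thm:arb} and a union bound, with probability at least
$1-\kappa_p\sum_l\gamma_l$, Gslope applied to each of the $L$ auxiliary
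matrices \emph{before} zeroing is block diagonal. Each such solution equals the
auxiliary iterate, since the two objectives agree on block diagonal matrices.
On this event the actual and the auxiliary runs coincide, by induction. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

We use a standard fact. If concave functions converge locally uniformly on an
open convex set to a function with a unique maximizer, then their maximizers
converge to it.

(i) Put $s=\binom\ell2$. By monotonicity it suffices to treat $k=s+1$. Take
$p-\ell$ isolated nodes and one block $A$ of size $\ell$ with common
correlation $\rho\uparrow1$. If $\widehat\Theta$ is block diagonal, then its
block on $A$ solves \eqref{eq:gslope} for the submatrix $S_A$ and the weights
$\lambda_1,\dots,\lambda_s$.

Let $\ell\ge2$. In probability, $S_A$ tends to the matrix of ones. For that
matrix, uniqueness and permutation invariance make all off-diagonal entries of
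the solution equal. They are nonzero, since otherwise Lemma~\ref{lem:block}(b)
with singleton blocks would give $1\le\lambda_1$. So, outside an event of
probability $o(1)$, a block diagonal $\widehat\Theta$ has exactly $s$ edges.
This is trivially true for $\ell=1$ as well. By Lemma~\ref{lem:block}(b),
\[
\alpha\ge P\big(\max_{e\in\cH}|r_e|>\lambda_{s+1}\big)-o(1).
\]
Select one node from each component. Let $V$ count the pairs of selected nodes
with $|r_e|>\lambda_{s+1}$, and put
$v=\mathbb EV=\binom{p-\ell+1}2G(\lambda_{s+1})$. By Lemma~\ref{lem:regular}
the counted events are pairwise independent. Hence
$P(V\ge1)\ge v^2/\mathbb EV^2\ge v/(1+v)$. Letting $\rho\uparrow1$ gives
$v\le\alpha/(1-\alpha)$.

(ii) Take blocks of sizes $p_i$, with unit variances and common correlation
$\rho\in(0,1)$ within each block. Then $M=m+1-k$, and all entries of
$\Sigma^{-1}$ within the blocks are nonzero. Since $S\to\Sigma$ in probability
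and $\lambda_1(n)\to0$, we have $\widehat\Theta\to\Sigma^{-1}$ in probability.
So, outside an event of probability $o(1)$, a block diagonal $\widehat\Theta$
has exactly $k-1$ edges.

Suppose that $G(\lambda_k(n))\ge u$ along a subsequence, for some $u\in(0,1)$.
Along this subsequence, Lemma~\ref{lem:block}(b) gives
\[
1-\alpha\le P\big(\max_{e\in\cH}|r_e|\le q(u)\big)+o(1).
\]
Now $\sqrt n\,q(u)\to\Phi^{-1}(1-u/2)$, where $\Phi$ is the standard normal
distribution function. The vector $\sqrt n\,(r_e)_{e\in\cH}$ converges in law
to a centred Gaussian vector, in which the coordinates $\{i,j\}$ and
$\{i',j'\}$ have covariance
$\Sigma_{ii'}\Sigma_{jj'}+\Sigma_{ij'}\Sigma_{ji'}$. This covariance matrix
tends to the identity as $\rho\downarrow0$. Letting first $n\to\infty$ and then
$\rho\downarrow0$ gives $1-\alpha\le(1-u)^M$, which is the first inequality.
The second follows from $1-e^{-x}\le x$. \qed

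\end{document}
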